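# Causal Inference (C-inf) without low rank — the *exact optimal* error and its phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately *any* method can estimate the counterfactual trajectory of a treated unit in a large panel with Haar distributed singular vectors, when the treated units form a vanishing fraction of the panel. The singular values are arbitrary, so there is no assumption on rank, signal strength or spectral gaps. The optimal mean squared error solves one scalar equation that involves only the limiting spectrum, the aspect ratio and the time of treatment. An explicit estimator attains it without knowing the spectrum. For a signal in Gaussian noise, it cannot be improved even if the singular values of the signal are known. The equation exhibits a phase transition (PT): with at least as many units as periods, the error vanishes if and only if the mass of the *absolutely continuous* part of the spectrum is at most the fraction $\eta<1$ of pre-treatment periods. For one missing entry of a square panel, the optimal error is the reciprocal of the free Fisher information.

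**Index Terms: Causal inference; Synthetic control; Matrix completion; Free probability; Phase transitions.**

## 1 Introduction

In panel data *causal inference* (C-inf), some units receive a treatment and one must estimate the outcomes they would have had without it. A typical example is a state that adopts a policy while many other states do not.

Three families of methods are in common use: regression on past outcomes [14], synthetic control [1], and matrix completion [2]. Their relations are studied in [2, 21]. Precise error distributions, and in some cases optimality, are known when a low-rank signal stands well above the noise [3, 9, 26].

Capponi and Stojnic [6] began the exact study of the *linear regime*, where the rank is a fraction $\beta$ of the dimension and the singular vectors are Haar distributed. For a square missing block that starts at relative time $\eta$, they used free probability theory (FPT) to find the worst case PT of nuclear norm minimization, $\beta=\frac12-\sqrt{\eta-\eta^2}$. They treated independent singular subspaces in [7] and approximately low-rank matrices in [8]. These results describe one algorithm. They leave open how small the error of the best method is, and whether rank is the quantity that governs it.

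We answer both questions in the synthetic control regime, where few units are treated, for any length of time. Let $\mu$ be the limiting spectrum, $G$ its Cauchy transform, and $\gamma$ the ratio of periods to units. The optimal error is the solution $v>0$ of

$$\int\frac{d\mu(x)}{\eta\,g(x)+(1-\eta)v}=\frac1v,\qquad g(x)=\frac{x}{|1-\gamma+\gamma xG(x+i0)|^2}\quad(x>0),\tag{1}$$

and it is zero when there is no solution. The value $g(0)$ is specified in Section 3. The function $g$ vanishes on the singular part of $\mu$ in $(0,\infty)$. Low rank is therefore only one route to perfect prediction, and some full-rank panels can be predicted from an arbitrarily small fraction of the periods. Equation (1) also yields panel analogues of the Kolmogorov and Szegő formulas for stationary time series. The main statements are in Section 4.3.

Several ingredients have precedents. For sample covariance matrices, $g$ is the shrinkage function of Ledoit and Péché [16]. Ledoit and Wolf [17] showed that it is optimal, within a class of rotation-equivariant rules, for portfolio selection, a problem close to our case $\eta=1$. Lemma 4 is a variant of known formulas for ridgeless regression and sketching [13, 18, 25]. Lemma 6 is related to the optimality of rotationally invariant denoisers [5, 19, 22]. The kernel in Lemma 3 follows an idea of Biane [4], and Lemma 7 is a van Trees argument [23]. Our contribution is the exact optimum over all estimators and for all spectra, together with the resulting PT.

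## 2 Mathematics of causal inference without low rank

### 2.1 Panels, masks and counterfactuals

Let $Y\in\mathbb R^{N\times T}$ hold the untreated outcomes of $N$ units over $T$ periods. We first let only the last unit be treated; Corollary 3 handles more general masks. Write its row as a column vector $y=(y_1,y_2)$. The first $l$ entries $y_1$ are observed, and the last $r=T-l\ge1$ entries $y_2$ are the counterfactuals. We partition $T\times T$ matrices accordingly. Throughout,

$$N\to\infty,\qquad T/N\to\gamma\in(0,\infty),\qquad l/T\to\eta\in(0,1].$$

An estimator $\hat y_2$ is any measurable function of the observed entries, and

$$\mathbf{MSE}=\tfrac1r\,\mathbb E\|\hat y_2-y_2\|^2 .$$

As in [7], we use the typical model

$$Y=U\Lambda V^T,\tag{2}$$

with independent Haar orthogonal $U,V$ and a rectangular diagonal $\Lambda$. We call $Y$ *invariant* if it has the law (2) with $\Lambda$ possibly random and independent of $(U,V)$. Invariance is preserved by taking submatrices and by adding i.i.d. Gaussian noise.

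Let $\mu_Y$ be the empirical law of the $T$ eigenvalues of $Y^TY/N$. Its possible weak limits are the probability measures $\mu$ on $[0,\infty)$ with $\gamma\mu((0,\infty))\le1$, which we call *admissible*. The control units provide the matrix

$$S=(Y^TY-yy^T)/N,$$

whose empirical eigenvalue law has the same limit by interlacing.

### 2.2 Two benchmarks for the optimal error

The first benchmark is the local minimax error at an admissible $\mu$,

$$\mathcal R_N(\mu,\delta)=\inf_{\hat y_2}\ \sup_{\Lambda:\ d(\mu_Y,\mu)\le\delta}\mathbf{MSE},\tag{3}$$

where $\Lambda$ is deterministic and $d$ is the Lévy distance. We will let $\delta\to0$ after $N\to\infty$. The estimator may thus know the limiting spectrum, but not each singular value exactly. Arbitrarily strong factors are allowed in (3).

The second benchmark concerns the noisy model

$$Y=X+\sigma W,\qquad\sigma>0.\tag{4}$$

Here $X$ follows (2) with deterministic singular values, $\mu_X$ converges weakly to a probability measure $\mu_0$, and $W$ is an independent standard Gaussian matrix. We let $\mathcal B_N$ be the smallest $\mathbf{MSE}$ of an estimator that knows $\sigma$ and all singular values of $X$.

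To handle both at once, we call a sequence of invariant panels *regular with limit $\mu$* if $\mu_Y\to\mu$ weakly in probability and, for each $\theta\in(0,1)$, every moment of the $\theta$-quantile of $\mu_Y$ stays bounded. Weakly convergent deterministic spectra give regular sequences.

## 3 Causal inference – the variance profile of a spectrum

### 3.1 FPT – preliminaries

The $G$-transform of a measure $\pi$ is $G_\pi(z)=\int d\pi(x)/(z-x)$, and $G=G_\mu$. We write $\mu=\mu_{ac}+\mu_s$ for the Lebesgue decomposition. Three classical facts are needed.

* **(F1)** [20] Suppose a function is analytic off $[0,\infty)$, nonnegative on $(-\infty,0)$, and has nonnegative imaginary part on the upper half-plane. Then it equals $a-G_\pi$, where $a\ge0$ and $\pi$ is a positive measure on $[0,\infty)$ with $\int d\pi/(1+x)<\infty$.
* **(F2)** [10, 15] The ratio of the Poisson integrals of positive measures $\pi_1\ll\pi_2$ at $x+i\epsilon$ tends to $d\pi_1/d\pi_2(x)$ as $\epsilon\downarrow0$, for $\pi_2$-a.e. $x$. Also, $G(x+i0)$ is finite and non-real $\mu_{ac}$-a.e., while $|G(x+i\epsilon)|\to\infty$ $\mu_s$-a.e.
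* **(F3)** The functions $1/(x+\lambda)$, $\lambda>0$, span a dense subspace of $C_0[0,\infty)$. The functions $s/(s^2+\lambda)$ span a dense subspace of $C_0(0,\infty)$. Both claims follow from Hahn–Banach and the injectivity of the $G$-transform.

### 3.2 The profile and the candidate error

For admissible $\mu$, set

$$\Delta(z)=1-\gamma+\gamma zG(z)=1+\gamma\int\frac{x}{z-x}\,d\mu(x).$$

This function is positive on $(-\infty,0)$ and tends to $1$ at $-\infty$. Unless it is identically $1$, it has negative imaginary part on the upper half-plane. By (F1) there is a positive measure $\nu$ on $[0,\infty)$ with $\int d\nu/(1+x)<\infty$ and

$$1/\Delta(z)=1-\gamma G_\nu(z),\qquad z\notin[0,\infty).\tag{5}$$

The ratio of the Poisson integrals of $\nu$ and $\mu$ is therefore

$$g_\epsilon(x)=\frac{\operatorname{Im}(zG(z))}{|\Delta(z)|^2\operatorname{Im}G(z)},\qquad z=x+i\epsilon.\tag{6}$$

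We call $g=\lim_{\epsilon\downarrow0}g_\epsilon$ the *variance profile*.

**Lemma 1.** *The limit $g\in[0,\infty]$ exists $(\mu+\nu)$-a.e. and is finite $\mu$-a.e. On $\{g<\infty\}$ one has $d\nu=g\,d\mu$. Moreover:*

1. *$g(x)=x/|\Delta(x+i0)|^2>0$ for $\mu_{ac}$-a.e. $x$.*
2. *$g(x)=0$ for $\mu_s$-a.e. $x>0$.*
3. *If $\mu(\{0\})>0$, then $g(0)=\nu(\{0\})/\mu(\{0\})$. This is positive exactly when*

$$\gamma>1,\qquad\mu(\{0\})=1-1/\gamma,\qquad\int_{x>0}x^{-1}d\mu<\infty.\tag{7}$$

*Proof.* For the first claims, apply (F2) to $\mu\ll\mu+\nu$ and to $\nu\ll\mu+\nu$. Applied to $x\,d\mu\ll d\mu$, it gives $\operatorname{Im}(zG)/\operatorname{Im}G\to x$, $\mu$-a.e. Items 1 and 2 follow from (6) and the boundary behavior of $G$.

For item 3, (5) gives $\gamma\nu(\{0\})=\lim_{\lambda\downarrow0}\lambda/\Delta(-\lambda)$, and

$$\frac{\Delta(-\lambda)}{\lambda}=\frac{1-\gamma\mu((0,\infty))}{\lambda}+\gamma\int_{x>0}\frac{d\mu}{x+\lambda}.$$

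When $\mu(\{0\})>0$, this stays bounded exactly under (7). ∎

The precise form of (1) is

$$\Psi(a)=\int\frac{a\,d\mu}{\eta g+(1-\eta)a},\qquad v(\mu,\eta)=\inf\{a>0:\Psi(a)\ge1\}.\tag{8}$$

We suppress the dependence on $\gamma$. Define the *effective rank* $\beta_{\rm eff}=\mu(\{g>0\})$.

For $\eta<1$, the function $\Psi$ runs from $(1-\beta_{\rm eff})/(1-\eta)$ at $0^+$ to $1/(1-\eta)$ at infinity. It is strictly increasing unless $\beta_{\rm eff}=0$. For $\eta=1$, we have $\Psi(a)=a\int g^{-1}d\mu$, which may be infinite. In all cases $v$ is finite and $\Psi(a)>1$ for $a>v$.

### 3.3 The profile describes the treated unit

Define a random measure $\nu_N$ by $\int\psi\,d\nu_N=y^T\psi(S)y/T$. It records how the treated trajectory is spread over the eigenvectors of $S$.

**Lemma 2.** *For a regular sequence with limit $\mu$, every moment of $\int d\nu_N/(1+x)$ is bounded for large $N$. If $(1+x)\psi\in C_0[0,\infty)$, then $\int\psi\,d\nu_N\to\int\psi\,d\nu$ in $L^1$.*

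*Proof.* The Sherman–Morrison formula gives, for $\lambda>0$,

$$p_\lambda:=\big[\lambda(YY^T/N+\lambda)^{-1}\big]_{NN}=\Big(1+\frac TN\int\frac{d\nu_N}{x+\lambda}\Big)^{-1},\qquad(Y^TY/N+\lambda)^{-1}y=p_\lambda(S+\lambda)^{-1}y.\tag{9}$$

Given $\Lambda$, we have $p_\lambda=u^TA_\lambda u$, where $u$ is uniform on the unit sphere and $0\preceq A_\lambda=\lambda(\Lambda\Lambda^T/N+\lambda)^{-1}\preceq I$. Its conditional variance is $O(1/N)$. Its conditional mean is $1-\frac TN\int\frac{x}{x+\lambda}d\mu_Y$, which tends to $\Delta(-\lambda)$. By (5) and (9), $\int d\nu_N/(x+\lambda)\to\int d\nu/(x+\lambda)$ in probability.

At least $N/2$ eigenvalues of $A_1$ are at least $1/(1+q)$, where $q$ is a fixed, sufficiently high quantile of $\mu_Y$. The sum of the corresponding $u_i^2$ is a beta variable with bounded negative moments. Hence $1/p_1$ has bounded moments, which is the first claim.

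Taking differences, we obtain $L^1$ convergence for $\psi=(1+x)^{-1}(x+\lambda)^{-1}$, $\lambda\ne1$. The general case follows from (F3) and the first claim. ∎

Thus $g(x)$ is the average energy of $y$ along an eigenvector of $S$ with eigenvalue near $x$.

### 3.4 Noise raises the profile

Dozier and Silverstein [11, Theorem 1.1] proved that in model (4), with no moment assumption on $\mu_0$, the law $\mu_Y$ converges to a deterministic probability measure $\mu$. On the upper half-plane it satisfies

$$G(z)=\int k_t(z)\,d\mu_0(t),\qquad k_t(z)=\frac1{bz-\sigma^2(1-\gamma)-t/b},\qquad b=1-\sigma^2\gamma G(z).\tag{10}$$

Noise moves each singular value by at most $\sigma\|W\|$, so the sequence (4) is regular. Objects built from $\mu_0$ carry the subscript $0$.

**Lemma 3.** *In model (4), $\nu\ge\sigma^2\mu$ and $v(\mu,\eta)\ge v(\mu_0,\eta)$. The limiting law of the $\min(N,T)$ singular values of $Y/\sqrt N$ has no atoms.*

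*Proof.* For $\operatorname{Im}z>0$ we have $\operatorname{Im}b>0$ and $\operatorname{Im}(bz)>0$, so $\operatorname{Im}(1/k_t)>0$ for all $t\ge0$. Also, $zk_t(z)\to1$ as $z\to i\infty$. Hence $k_t$ is the $G$-transform of a probability measure $\kappa_t$, and $\mu=\int\kappa_t\,d\mu_0(t)$.

Put $\omega=b^2z-\sigma^2(1-\gamma)b$. Then $k_t=b/(\omega-t)$, so $\omega\notin[0,\infty)$ and $G(z)=bG_0(\omega)$. Consequently,

$$\Delta_0(\omega)=1-\gamma+\gamma G(z)\big(bz-\sigma^2(1-\gamma)\big)=b\,\Delta(z).$$

Applying (5) to $\mu_0$ gives

$$\frac1{\Delta(z)}=b-\gamma bG_{\nu_0}(\omega)=1-\gamma\Big(\sigma^2G(z)+\int k_t(z)\,d\nu_0(t)\Big).$$

Therefore $\nu=\sigma^2\mu+\int\kappa_t\,d\nu_0(t)$.

Let $(t,x)$ have the law $\mu_0(dt)\kappa_t(dx)$. Since $d\nu_0\ge g_0\,d\mu_0$, we obtain

$$g(x)\ge\sigma^2+\mathbb E[g_0(t)\mid x]\qquad\mu\text{-a.e.}$$

The integrand in (8) is convex and decreasing in $g$. Jensen's inequality gives $\Psi\le\Psi_0$, and hence $v(\mu,\eta)\ge v(\mu_0,\eta)$.

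Finally, $g\ge\sigma^2$ and Lemma 1 show that $\mu$ is absolutely continuous on $(0,\infty)$ and that $\mu(\{0\})=(1-1/\gamma)_+$. This proves the last claim. ∎

## 4 Typical case analysis of the optimal error

### 4.1 An estimator and its exact error

Fix a bandwidth $\epsilon>0$ and a clipping level $K>1$. The estimator has three steps.

1. Evaluate (6) with $\mu$ replaced by the empirical eigenvalue law of $S$, and $\gamma$ by $T/N$.
2. Clip the result to $[(1+x)/K,\ K(1+x)]$, and let $\hat f(x)$ be its reciprocal.
3. With $F=\hat f(S)$, return

$$\hat y_2=-F_{22}^{-1}F_{21}\,y_1.\tag{11}$$

This is Gaussian conditioning with covariance $F^{-1}$. It costs one eigendecomposition and one linear solve. Its error is $y_2-\hat y_2=F_{22}^{-1}(Fy)_2$.

The pair $(S,y)$ has the same law as $(O^TSO,O^Ty)$ for every orthogonal $O$. In computing the error, we may therefore replace the treated coordinates by an independent Haar distributed $Q\in\mathbb R^{T\times r}$ with $Q^TQ=I$. This gives

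$$\mathbf{MSE}=\tfrac1r\,\mathbb E\|\Pi Fy\|^2,\qquad\Pi=Q(Q^TFQ)^{-1}Q^T.\tag{12}$$

For a bounded $f\ge0$ that is positive $\mu$-a.e., let $v_f>0$ be the unique solution of

$$\int\frac{v_ff}{\eta+(1-\eta)v_ff}\,d\mu=1,\qquad\text{and put}\qquad D(a)=\eta+(1-\eta)v_fa.\tag{13}$$

**Lemma 4.** *Let $F$ be deterministic positive definite matrices of bounded norm whose empirical eigenvalue laws converge to the law of $f(x)$, $x\sim\mu$. Then*

$$\frac1r\,\mathbb E\operatorname{tr}\Pi\to v_f,\qquad\Big\|\frac Tr\,\mathbb E\,\Pi^2-\frac{v_f}{\int fD(f)^{-2}d\mu}\,D(F)^{-2}\Big\|\to0.$$

*Also, for each $j\ge1$ and all large $T$, every positive definite $F$ with at least $(1-\eta/2)T$ eigenvalues in $[a,\infty)$ satisfies $\|\frac Tr\mathbb E\,\Pi^j\|\le C_{j,\eta}\,a^{-j}$.*

The proof is in Appendix A. With $\phi=f/D(f)$, define

$$R(f)=v_f\,\frac{\int\phi^2\,d\nu}{\int\phi^2f^{-1}\,d\mu}.$$

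Let $f_{\epsilon,K}$ be the function produced by steps 1 and 2 from the true $\mu$ and $\gamma$.

**Lemma 5.** *For every regular sequence with limit $\mu$, the estimator (11) satisfies $\mathbf{MSE}\to R(f_{\epsilon,K})$. Moreover,*

$$\limsup_{K\to\infty}\ \lim_{\epsilon\downarrow0}R(f_{\epsilon,K})\le v(\mu,\eta).$$

*Proof.* **1) The limit in $N$.** Write $f=f_{\epsilon,K}$. Weak convergence of the spectrum of $S$ gives $\hat f\to f$ locally uniformly, in probability. Both functions are at most $K/(1+x)$, so $\hat f$ and $(1+x)\hat f^2$ converge uniformly on $[0,\infty)$.

Given $(S,y)$, the error in (12) is

$$\frac1T\,y^TF\Big(\frac Tr\,\mathbb E_Q\Pi^2\Big)Fy.$$

Apply Lemma 4 along almost surely convergent subsequences, and then Lemma 2. This shows that the conditional error tends to $R(f)$ in probability. By the last part of Lemma 4, it is at most $C(1+q)^2\int d\nu_N/(1+x)$, where $q$ is the $(1-\eta/2)$-quantile of $\mu_Y$. Regularity and Lemma 2 make it uniformly integrable, so its mean converges too.

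**2) The limit in $\epsilon$.** Let $f_K$ be the reciprocal of $g$ clipped as in step 2. By Lemma 1, $f_{\epsilon,K}\to f_K$ $(\mu+\nu)$-a.e. Since $\phi\le f/\eta\le K/(\eta(1+x))$, dominated convergence gives $R(f_{\epsilon,K})\to R(f_K)$.

**3) The limit in $K$.** Now let $f=f_K$. Where $g\le K(1+x)$, we have $d\nu=g\,d\mu\le f^{-1}d\mu$. Elsewhere, $\phi\le1/(\eta K(1+x))$. With $C_\nu=\int(1+x)^{-2}d\nu$, it follows that

$$\int\phi^2d\nu\le\int\phi^2f^{-1}d\mu+\frac{C_\nu}{\eta^2K^2},\qquad\int\phi^2f^{-1}d\mu\ge\frac1K\Big(\int\phi\,d\mu\Big)^2=\frac1{Kv_f^2}.$$

Hence $R(f_K)\le v_{f_K}+C_\nu v_{f_K}^3/(\eta^2K)$.

For $a>v(\mu,\eta)$, Fatou's lemma gives

$$\liminf_{K\to\infty}\int\frac{a\,d\mu}{\eta/f_K+(1-\eta)a}\ge\Psi(a)>1.$$

Thus $v_{f_K}<a$ for large $K$, which completes the proof. ∎

### 4.2 A lower bound for all estimators

We work in model (4). Let $w$ be the last row of $W$. Define the score matrix $\Xi=\sigma^{-1}\mathbb E[W\mid Y]$, and let $\zeta$ be its last row. For every square integrable $Y$-measurable vector $\psi$,

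$$\mathbb E\langle\zeta,\psi\rangle=\sigma^{-1}\mathbb E\langle w,\psi\rangle.\tag{14}$$

Put $f_*=1/g$, with $1/\infty=0$. By Lemmas 1 and 3, $d\mu=f_*\,d\nu$ and

$$\Phi:=\int f_*\,d\mu=\int f_*^2\,d\nu\le\sigma^{-2}.$$

The key step is that $\zeta$ is asymptotically the score of a Gaussian vector with precision matrix $f_*(S)$.

**Lemma 6.** *For every $h\in C_c[0,\infty)$,*

$$\limsup_N\ \tfrac1T\,\mathbb E\|\zeta-h(S)y\|^2\le\|h-f_*\|_{L^2(\nu)}^2.$$

*Proof.* **1) The score has bounded variation along the spectrum.** Since $\|X\|_F$ is deterministic,

$$Y-\sigma^2\Xi=\mathbb E[X\mid Y]=\sigma^2\nabla\varphi(Y),\qquad\varphi(Z)=\log\mathbb E_X\,e^{\langle X,Z\rangle/\sigma^2}.$$

The function $\varphi$ is smooth, convex, and invariant under left and right orthogonal multiplication. Sign symmetries show that its gradient at a diagonal matrix is diagonal. So if $Y=\sqrt N\sum_is_iu_iv_i^T$ is the SVD, then

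$$\Xi=\sqrt N\sum_ia_iu_iv_i^T,$$

where the $a_i$ depend only on the singular values. The $s_i$ are almost surely distinct. Apply the monotonicity of $\nabla\varphi$ to $Y$ and to the matrix with $s_i,s_j$ exchanged. It shows that the numbers $s_i-\sigma^2a_i$ are ordered in the same way as the $s_i$.

Next, $a_*:=\max_i|a_i|\le\mathbb E[\,\|W\|\mid Y]/(\sigma\sqrt N)$. For a large constant $A$, Jensen's inequality and the Gaussian norm bound give

$$\mathbb E[a_*^2;\ a_*>A]\le4\,\mathbb E\big(\|W\|/(\sigma\sqrt N)-A/2\big)_+^2\to0.\tag{15}$$

On $\{a_*\le A\}$, the $a_i$ with $s_i\le s_+$, listed in the order of the $s_i$, have total variation at most $A'=2A+2s_+/\sigma^2$.

**2) A finite-dimensional approximation.** By Lemma 3, the limiting law of the $s_i$ has no atoms. Choose $[s_-,s_+]\subset(0,\infty)$ of mass at least $1-\theta$, and split it into $L$ intervals of equal mass. On $\{a_*\le A\}$, replace the $a_i$ in each interval by one of their values there, and replace the remaining $a_i$ by zero. Off this event, replace all $a_i$ by zero. By (15), the expected mean square change is at most $A^2\theta+A'^2/L+o(1)$.

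By (F3), the indicator of each interval can be approximated in $L^2$ of the limiting law by linear combinations of the functions $s/(s^2+\lambda)$. The differences are bounded and almost everywhere continuous, so their empirical mean squares converge.

Hence, for any $\delta>0$, there are $\lambda_1,\dots,\lambda_J>0$ and uniformly bounded coefficients $c_j$, depending only on the singular values, such that

$$\limsup_N\frac1{NT}\,\mathbb E\Big\|\Xi-\sum_jc_jY(Y^TY/N+\lambda_j)^{-1}\Big\|_F^2\le\delta.$$

The rows of this difference are exchangeable. Taking the last row and using (9), we get

$$\limsup_N\tfrac1T\,\mathbb E\|\zeta-\tilde h(S)y\|^2\le\delta,\qquad\tilde h(x)=\sum_j\frac{c_jp_{\lambda_j}}{x+\lambda_j}.\tag{16}$$

The coefficients of $\tilde h$ are random, but bounded and $Y$-measurable.

**3) The size of the score.** Write $y=\bar y+\sigma w$, where $\bar y$ is the last row of $X$, and let $H=(S+\lambda)^{-1}$. The vector $w$ is independent of $(S,\bar y)$. By Lemma 2,

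$$\mathbb E\langle w,H\bar y\rangle^2=\mathbb E\|H\bar y\|^2\le\mathbb E\|Hy\|^2=O(T).$$

Also, $\operatorname{Var}(w^THw\mid S)=O(T)$. Therefore $\langle w,Hy\rangle/(\sigma T)\to\int d\mu/(x+\lambda)$ in $L^1$.

Expand the square in (16), and use (14) and Lemma 2. Since the coefficients of $\tilde h$ are bounded,

$$\limsup_N\tfrac1T\,\mathbb E\|\zeta\|^2\le\delta+\limsup_N\mathbb E\Big[2\int\tilde h\,d\mu-\int\tilde h^2d\nu\Big]\le\delta+\Phi.$$

The last step uses $d\nu\ge g\,d\mu$ and $2\tilde h-\tilde h^2g\le1/g$. We may now let $\delta\to0$.

**4) Conclusion.** For deterministic $h$, (14) gives $\mathbb E\langle\zeta,h(S)y\rangle=\mathbb E\operatorname{tr}h(S)$. The limit superior in the lemma is thus at most

$$\Phi-2\int h\,d\mu+\int h^2d\nu=\|h-f_*\|^2_{L^2(\nu)}.\qquad∎$$

**Lemma 7.** *In model (4), $\liminf_N\mathcal B_N\ge v(\mu,\eta)$.*

*Proof.* Take $0\le h\in C_c[0,\infty)$ and $\tau>0$, and put $B=(h(S)_{22}+\tau I)^{-1}$. Let $e=y_2-\hat y_2$ be the error of any estimator with finite $\mathbf{MSE}$.

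The matrix $S$ and the vectors $e-\sigma w_2$ and $y-(0,\sigma w_2)$ are jointly independent of $w_2$. By (14),

$$\mathbb E\langle e,B\zeta_2\rangle=\mathbb E\operatorname{tr}B,\qquad\mathbb E\langle B^2\zeta_2,(h(S)y)_2\rangle=\mathbb E\operatorname{tr}\big(B^2h(S)_{22}\big)\le\mathbb E\operatorname{tr}B.$$

We have $\|B\|\le1/\tau$ and $\mathbb E\|\zeta_2\|^2\le r/\sigma^2$. The coordinates of $\zeta-h(S)y$ are exchangeable. Lemma 6 and the Cauchy–Schwarz inequality therefore give

$$\mathbb E\|B\zeta_2\|^2\le\mathbb E\operatorname{tr}B+\frac r{\tau^2\sigma}\big(\|h-f_*\|_{L^2(\nu)}+o(1)\big).$$

Now use $\|e\|^2\ge2\langle e,B\zeta_2\rangle-\|B\zeta_2\|^2$. Rotation invariance, Lemma 4 and bounded convergence give $\mathbb E\operatorname{tr}B/r\to v_{h+\tau}$. Thus

$$\liminf_N\mathcal B_N\ge v_{h+\tau}-\frac{\|h-f_*\|_{L^2(\nu)}}{\tau^2\sigma}.$$

Let $h\to f_*$ in $L^2(\nu)$, and then let $\tau\to0$. Since $\nu\ge\sigma^2\mu$, we also have $h\to f_*$ in $L^1(\mu)$. The integrand in (13) is Lipschitz in $f$ and strictly increasing in $v_f$. Hence $v_{h+\tau}\to v_{f_*}=v(\mu,\eta)$. ∎

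### 4.3 The optimal error and its phase transition

The upper and lower bounds match, which gives the main results.

**Theorem 1 (optimal error – C-inf with Gaussian noise).** *In model (4), with $\mu$ given by (10),*

$$\lim_N\mathcal B_N=v(\mu,\eta).$$

*For estimating the corresponding entries of $X$, the optimal error tends to $v(\mu,\eta)-\sigma^2$.*

*Proof.* Combine Lemmas 5 and 7. The two estimation problems have errors that differ by $\sigma^2$, since $w_2$ is independent of $X$ and of the observations. ∎

**Theorem 2 (optimal error – C-inf with an arbitrary spectrum).** *For every $\gamma\in(0,\infty)$, every admissible $\mu$ and every $\eta\in(0,1]$,*

$$\boxed{\ \lim_{\delta\downarrow0}\liminf_N\mathcal R_N(\mu,\delta)=\lim_{\delta\downarrow0}\limsup_N\mathcal R_N(\mu,\delta)=v(\mu,\eta).\ }$$

*The estimator (11), which does not use $\mu$, attains this value as $\epsilon\downarrow0$ and then $K\to\infty$. The same holds in Theorem 1.*

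*Proof.* **Upper bound.** Lemma 5 applies along every subsequence of dimensions and to all deterministic spectra converging to $\mu$. The worst error of (11) in (3) thus tends to $R(f_{\epsilon,K})$ as $N\to\infty$ and then $\delta\downarrow0$. The second part of Lemma 5 finishes this direction.

**Lower bound.** Fix $\delta>0$. Choose $X$ as in (2), with deterministic singular values, $\mu_X\to\mu$ and $\|X\|\le N$. Let $Y=X+\sigma W$, and let $\mu^\sigma$ be its limiting spectrum.

With probability at least $1-e^{-N}$ we have $\|W\|\le C\sqrt N$. The singular values of $Y/\sqrt N$ and $X/\sqrt N$ then differ by at most $C\sigma$. So for small fixed $\sigma$ and large $N$, the event

$$\mathcal E=\{d(\mu_Y,\mu)\le\delta,\ \|Y\|\le2N\}$$

has probability at least $1-e^{-N}$. This event depends only on the singular values of $Y$, and given them $Y$ follows (2).

Take any estimator and clip its coordinates to $[-2N,2N]$. On $\mathcal E$ this does not increase the loss. The complement of $\mathcal E$ contributes $o(1)$ by the Cauchy–Schwarz inequality. Hence $\mathcal B_N\le\mathcal R_N(\mu,\delta)+o(1)$. Lemmas 7 and 3 now give

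$$\liminf_N\mathcal R_N(\mu,\delta)\ge v(\mu^\sigma,\eta)\ge v(\mu,\eta).\qquad∎$$

**Remark.** Both theorems also hold for the squared error in estimating $c^Ty_2$, for any deterministic unit vector $c$. Indeed, (11) and the posterior mean are equivariant under orthogonal maps of the treated periods, so the second moment matrices of their errors are multiples of the identity. The clipping step is unchanged. Thus the optimal error is $v$ for each single cell, and $r$ times the optimal error for the unit's average treatment effect tends to $v$.

**Corollary 1 (phase transition – all estimators, all spectra).** *For $0<\eta<1$,*

$$\boxed{\ v(\mu,\eta)=0\quad\Longleftrightarrow\quad\beta_{\rm eff}\le\eta.\ }$$

*Here $\beta_{\rm eff}$ is the total mass of $\mu_{ac}$, increased by $1-1/\gamma$ if (7) holds. In particular, $\beta_{\rm eff}=\mu_{ac}(\mathbb R)$ whenever $\gamma\le1$.*

*Proof.* We have $v=0$ exactly when $\Psi(0^+)=(1-\beta_{\rm eff})/(1-\eta)\ge1$. Lemma 1 identifies $\beta_{\rm eff}$. ∎

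**Corollary 2 (Kolmogorov and Szegő formulas).** *One has*

$$v(\mu,1)=\Big(\int\frac{d\mu}g\Big)^{-1},\qquad\int_0^1\log v(\mu,\eta)\,d\eta=\int\log g\,d\mu,$$

*the second identity whenever $\log g\in L^1(\mu)$. If $\gamma=1$ and the symmetrized law of $\sqrt x$, $x\sim\mu$, has a density $\rho\in L^3(\mathbb R)$, then*

$$v(\mu,1)=\Big(\frac{4\pi^2}3\int\rho(s)^3\,ds\Big)^{-1}.$$

*This is the reciprocal of Voiculescu's free Fisher information [24]. For all other $\mu$ with $\gamma=1$, one has $v(\mu,1)=0$.*

*Proof.* The first identity is (8).

For the second, $\kappa=(1-\eta)v/\eta$ solves $\int g/(g+\kappa)\,d\mu=\eta$. If $\eta$ is uniform on $(0,1)$, then $\kappa$ has the law of $g(x)Z$, where $x\sim\mu$ and $Z$ is independent with $\mathbb P(Z>t)=1/(1+t)$. Both $\log Z$ and $\log(\eta/(1-\eta))$ have mean zero, which gives the identity.

Now let $\gamma=1$. If $\mu_s\ne0$, then $\int g^{-1}d\mu=\infty$ by Lemma 1. Otherwise, let $\tilde G(z)=zG(z^2)$ be the $G$-transform of $\rho$. Then $\int g^{-1}d\mu=\int|\tilde G|^2\rho\,ds$, which is at least $\pi^2\int\rho^3$. If $\rho\in L^3$, the M. Riesz theorem puts $\tilde G^3$ in the Hardy space $H^1$, so $\int\tilde G^3ds=0$. The imaginary part of this equation reads $3\int(\operatorname{Re}\tilde G)^2\rho=\pi^2\int\rho^3$, and the formula follows. ∎

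**Corollary 3 (several treated units; staggered adoption).** *Consider any mask and a treated cell $(i,j)$ whose row has untreated fraction tending to $\eta\in(0,1]$. Suppose the treated cells outside row $i$ are covered by $o(N)$ rows other than $i$ and $o(T)$ columns other than $j$. Then Theorems 1 and 2 hold for the estimation of $Y_{ij}$.*

*Proof.* For the lower bound, reveal all other rows. For the upper bound, delete the covering rows and columns and apply (11). By interlacing, the remaining panel is regular with the same limit. ∎

The corollary covers $o(N)$ treated units with arbitrary individual treatment schedules. By transposition, it also covers a fraction less than one of the units treated for $o(T)$ periods. In a staggered adoption design with $o(NT)$ treated cells, all such cells lie in the last $o(N)$ rows or the last $o(T)$ columns. The covering condition then holds for every cell whose column has $o(N)$ treated entries.

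### 4.4 Examples

We take $\gamma=1$ and $\eta<1$.

**Pure noise.** If $\mu_0=\delta_0$, then $\nu_0=0$, so $g=\sigma^2$ and $v=\sigma^2$. No prediction is possible.

**Low rank.** Suppose $\mu$ is $(1-\beta)\delta_0$ plus an absolutely continuous part. The PT is then at $\beta=\eta$, and (1) gives the exact error beyond it.

**Singular spectra.** The experiments in [6] use equal nonzero singular values, so $\mu=(1-\beta)\delta_0+\beta\delta_1$ after scaling. Here $\beta_{\rm eff}=0$, and the error vanishes for every rank and every $\eta>0$. The same holds for the Cantor measure, which has full rank and no atoms. In both cases $\nu$ and $\mu$ are mutually singular. The treated trajectory then lies close to the span of a vanishing fraction of the eigenvectors of $S$.

**Period-by-period methods can lose an unbounded factor.** Synthetic control and the horizontal and vertical regressions in [21] impute each treated period from the pre-treatment data and the controls in that period. Consider (4) with $\mu_0=(1-\beta)\delta_0+\beta\delta_1$, equal nonzero singular values, and $\eta<\min(\beta,1-\beta)$.

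Such a method sees an $N\times(l+1)$ panel with one missing cell. The limiting signal spectrum $\mu'$ of that panel is that of a corner of a Haar projection. By [6, Lemma 4], it has a Hölder continuous density with compact support in $(0,1)$, so its profile is bounded away from zero. Condition on the singular values of this signal, and apply Lemmas 7 and 3 with aspect ratio $\eta$. The limiting error is at least $v(\mu',1)>0$, for every $\sigma>0$.

On the other hand, Theorem 2 shows that $v$ is upper semicontinuous in $\mu$. Since $v(\mu_0,\eta)=0$, the optimal error for the whole panel tends to zero with $\sigma$. The controls' outcomes in the *other* treated periods account for the difference.

## 5 Conclusion

We found the smallest possible counterfactual error in the typical model of C-inf, for an arbitrary spectrum and treatment time, when few units are treated. It is given by one scalar equation and attained by Gaussian conditioning with a shrunken covariance. Its PT is governed by the absolutely continuous mass of the spectrum, which takes over the role of the rank.

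We have not determined the optimal error when both sides of the missing block are proportional to the dimension, as they are in [6]. The value $v(\mu,\eta)$ remains a lower bound there, because revealing the other treated units can only help. The exact value in that regime, and the extension beyond Haar distributed singular vectors, remain open.

## Appendix A: Proof of Lemma 4

We may take $F=\operatorname{diag}(f_1,\dots,f_T)$. Changing the signs of the rows of $Q$ shows that every $\mathbb E\,\Pi^j$ is diagonal. Write $Q=\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is a $T\times r$ standard Gaussian matrix with rows $\xi_i^T$. Then

$$\Pi=\Gamma H^{-1}\Gamma^T,\qquad H=\sum_if_i\xi_i\xi_i^T.$$

Let $H_i=H-f_i\xi_i\xi_i^T$.

**1) Moment bounds.** For an $m\times r$ standard Gaussian matrix $\Gamma'$ with $m-r\ge4$, [12, Proposition 10.4] gives

$$\mathbb P\Big(\|\Gamma'^{\dagger}\|\ge\frac{e\sqrt m}{m-r+1}\,t\Big)\le t^{-(m-r+1)},\qquad t\ge1.$$

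Suppose at least $(1-\eta/2)T$ of the $f_i$ are at least $a$. For large $T$ we have $r\le(1-3\eta/4)T$. Applying the bound to the corresponding rows shows that $aT\|H_i^{-1}\|$ and $aT\|H^{-1}\|$ have bounded moments of every order. The same holds for $a\|\Pi\|\le a\|\Gamma\|^2\|H^{-1}\|$.

Now $\Pi^j\preceq\|\Pi\|^jQQ^T$ and $\mathbb E\,(QQ^T)_{ii}^2\le3(r/T)^2$. The Cauchy–Schwarz inequality gives the last claim of the lemma. In the setting of the first claim a fixed $a>0$ works, because $f>0$ $\mu$-a.e.

**2) The first moment.** We show that, in operator norm,

$$\frac Tr\,\mathbb E\,\Pi=\big(\eta/v_f+(1-\eta)F\big)^{-1}+o(1).\tag{17}$$

Let $\eta<1$. The Sherman–Morrison formula gives $\Pi_{ii}=\tau_i/(1+f_i\tau_i)$, where $\tau_i=\xi_i^TH_i^{-1}\xi_i$. Put $\tau=\operatorname{tr}H^{-1}$. We have

$$\operatorname{Var}(\tau_i\mid H_i)=2\|H_i^{-1}\|_F^2,\qquad|\operatorname{tr}H_i^{-1}-\tau|\le\|H_i^{-1}\|.$$

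By step 1, $\max_i\mathbb E|\tau_i-\tau|\to0$. The identity $\sum_if_i\Pi_{ii}=r$ then gives

$$\frac1T\sum_i\frac{f_i\tau}{1+f_i\tau}\to1-\eta$$

in probability. By monotonicity and (13), $\tau\to(1-\eta)v_f/\eta$ in probability, and in $L^1$ by step 1. Substituting into $\Pi_{ii}$ proves (17).

Let $\eta=1$, so that $r=o(T)$ and $v_f=1/\int f\,d\mu$. Concentration on the sphere and a $1/4$-net of size $9^r$ give $\|Q^TFQ-v_f^{-1}I\|\to0$ in probability. By step 1, $\|(Q^TFQ)^{-1}-v_fI\|\to0$ in $L^2$. The Cauchy–Schwarz estimate of step 1 again gives (17).

Equation (13) implies $\int D(f)^{-1}d\mu=1$. Taking the normalized trace in (17) therefore gives $\mathbb E\operatorname{tr}\Pi/r\to v_f$.

**3) The second moment.** For $s>0$, let $\Pi_s$ correspond to $F+sI$. Then

$$0\preceq\Pi^2-\frac{\Pi-\Pi_s}s\preceq s\,\Pi^3.$$

Apply (17) to $F$ and to $F+sI$, and bound $\frac Tr\mathbb E\,\Pi^3$ by step 1. The map $s\mapsto v_{f+s}$ is differentiable by the implicit function theorem. Letting $s\downarrow0$ after $T\to\infty$, we obtain

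$$\frac Tr\,\mathbb E\,\Pi^2=-\frac d{ds}\Big|_{s=0}\big(\eta/v_{f+s}+(1-\eta)(F+s)\big)^{-1}+o(1)=c\,D(F)^{-2}+o(1)$$

for a scalar constant $c$.

Finally, $\Pi F\Pi=\Pi$ gives $\operatorname{tr}(F\Pi^2)=\operatorname{tr}\Pi$. Taking expectations and limits yields $c\int fD(f)^{-2}d\mu=v_f$, as claimed. ∎
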